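\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\thispagestyle{empty}
\noindent\rule{\textwidth}{1pt}

\vspace*{5mm}
\noindent{\bf\large The Limits of Exact Optimality Conditions in Linear-Convex\\[2mm]
Control Problems with Infinite Time Horizon}

\vspace*{15mm}
\noindent{\bf Preface}\\[2mm]
This paper asks how far the conditions of Tauchnitz \cite{T} for weak local minima can be improved towards \emph{exact}
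conditions, that is, conditions which are both necessary and sufficient. The problems considered have linear dynamics with
bounded coefficients, a convex integrand with an integrable majorant, a compact convex control set and no state
constraints. They are posed in the space in which \cite{T} carries out its variations, the space of trajectories with
$e^{-at}x(t)\to0$.

I give a multiplier rule which is always sufficient and which is necessary in each of three cases: the contraction
constant of \cite{T} is at most $1$; the state is one-dimensional; or some admissible control eventually keeps a fixed
distance from the boundary of the control set.

The main result is an example showing that these three bounds are sharp simultaneously. It is a family of time-varying
linear problems in the plane. Their contraction constant exceeds $1$ by arbitrarily little, and they have an admissible
control which approaches the boundary arbitrarily slowly. In this family, minimality of one fixed process is a complete
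coanalytic property. Hence no Borel condition on the data and on multipliers from a Polish space is exact. The same holds
for arbitrarily small contraction constants if the boundary condition $x(t)\to0$ is added to the problem of \cite{T}.\\[5mm]

\newpage
\tableofcontents

\section{Exact optimality conditions over the infinite time horizon}

Models of saving and resource use have been posed on an unbounded time interval since Ramsey \cite{Ramsey}. They
usually restrict the behaviour of the state at infinity, for instance by the ``No-Ponzi'' condition $e^{-rt}K(t)\to0$.
Many of them are convex. One therefore hopes that the adjoint equation, the maximum condition and a suitable
transversality condition single out precisely the optimal processes. Weitzman \cite{Weitzman} and Benveniste \&
Scheinkman \cite{BS} confirmed this for classes of concave models with additional structure. Halkin's examples
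\cite{Halkin} show that the obvious transversality conditions fail in general. Each such example rules out one particular
condition and leaves open whether a better one exists.

The functional-analytic treatment of weak local minima goes back to Brodskii \cite{Brodskii}, who works with bounded
functions. Pickenhain \cite{Pickenhain} uses weighted Sobolev spaces for linear dynamics. Tauchnitz \cite{T} varies the
trajectory in the space $C_0(\R_+,\R^n;\nu)$ of continuous functions with $\nu(t)x(t)\to0$, where $\nu(t)=e^{-at}$. His
necessary conditions rest on the contraction condition $q<1$, where
\begin{equation}\label{q}
q=\sup_{t\ge0}\int_0^t\frac{\nu(t)}{\nu(s)}\,\|A(s)\|\,ds
\end{equation}
and $A(\cdot)$ is the matrix of the linearized dynamics. They are complemented by sufficient conditions of Mangasarian
type. The closing section of \cite{T} points out two restrictions among others. The contraction condition excludes even a
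scalar linear-quadratic regulator. Boundary conditions at infinity are left aside, since the limit operator is
discontinuous in the weighted norm.

Boundary conditions at infinity are included in the later paper \cite{T2}, provided that the right-hand side of the
dynamics and its derivative in the state are integrable along the optimal process. Khlopin \cite{Khlopin} obtains
necessary conditions under asymptotic terminal constraints without such assumptions. They come from variations of the
control on bounded intervals, and sufficiency is not his aim. For the free right endpoint we refer to Aseev \& Veliov
\cite{AV}.

We show that the two restrictions in \cite{T} are more than features of its method. Theorem \ref{ThmRule} gives an exact
rule for linear-convex problems if $q\le1$, if $n=1$, or if some admissible control is eventually uniformly interior. In
the last two cases $q$ is arbitrary, and neither controllability nor stability is assumed. Theorem \ref{ThmExample} shows
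that just beyond these three cases there is no exact rule at all, in the sense of Definition \ref{DefRule}. Corollary
\ref{CorBoundary} transfers this to boundary conditions at infinity.

Two ideas are borrowed. Multiplier rules that hold up to an arbitrarily small error are familiar in convex programming,
see Thibault \cite{Thibault}. Ruling out a characterization by proving a set complete coanalytic is a standard method of
descriptive set theory. The closest model known to me is the theorem of Kaufman and Solovay on sets of uniqueness for
trigonometric series, see \cite{KL}, which also concerns the existence of a null sequence in a convex set. Related to it
are the weak$^*$ derived sets of transfinite order, which Ostrovskii \cite{Ostrovskii} constructs for convex sets. The
point of our example is that two scalar linear differential equations with a control in $[0,1]$ already produce this
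complexity.

\section{The statement of the problem}

Let $a>0$ and $\nu(t)=e^{-at}$. Norms of vectors are Euclidean, norms of matrices are operator norms, and
$\|x(\cdot)\|_{\infty,\nu}=\sup_t\nu(t)\|x(t)\|$. We study the problem
\begin{align}
&J\big(x(\cdot),u(\cdot)\big)=\int_0^\infty\omega(t)f\big(t,x(t),u(t)\big)\,dt\to\inf,\label{P1}\\
&\dot x(t)=A(t)x(t)+B(t)u(t),\qquad x(0)=x_0\in\R^n,\label{P2}\\
&u(t)\in U\subseteq\R^m,\label{P3}\\
&\lim_{t\to\infty}\nu(t)x(t)=0.\label{P4}
\end{align}
A process with measurable control is \emph{admissible} if it satisfies (\ref{P2})--(\ref{P4}) and the Lebesgue integral
in (\ref{P1}) is finite. An admissible process $(x_*,u_*)$ is a \emph{weak local minimum} if, for some $\varepsilon>0$,
no admissible process with $\|x-x_*\|_{\infty,\nu}\le\varepsilon$ and $\|u-u_*\|_{L_\infty}\le\varepsilon$ has a smaller
value of $J$.

For linear dynamics this is the extremal problem of \cite[Section 3.2]{T}, with the notion of optimality called
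$\nu$-local in \cite[Section 2]{T}. The theorems of \cite{T} are phrased with the class $W^1_2(\R_+,\R^n;\nu)$ and with
uniform neighbourhoods. We return to that formulation in Corollary \ref{CorBoundary} and Section \ref{SecRemarks}.

We fix an admissible process $(x_*,u_*)$ and assume:
\begin{enumerate}
\item[(A$_0$)] $\omega\in L_1(\R_+,\R_+)$, the matrices $A(\cdot)$, $B(\cdot)$ are measurable and bounded, and $U$ is
compact and convex.
\item[(A$_1$)] $f$ is measurable in $t$, and convex and continuously differentiable in $(x,u)$.
\item[(A$_2$)] There are $\gamma>0$ and $L(\cdot)$ with $\omega L\in L_1(\R_+,\R_+)$ such that
$$|f(t,x,u)|\le L(t),\qquad\|f_u(t,x,u)\|\le L(t),\qquad\|f_x(t,x,u)\|\le L(t)\nu(t)$$
whenever $\nu(t)\|x-x_*(t)\|\le\gamma$ and $\|u-u_*(t)\|\le\gamma$.
\end{enumerate}
Closed unbounded sets $U$ are covered when $u_*$ is bounded, since intersecting $U$ with a large ball does not affect
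local minimality. We write $f_x[t]$, $f_u[t]$ for the derivatives along $(x_*,u_*)$.

\section{An Exact Weak Optimality Principle}
\subsection{Necessary and sufficient optimality conditions}

The Pontryagin function in normal form is $H=\langle p,A(t)x+B(t)u\rangle-\omega(t)f(t,x,u)$. For a locally absolutely
continuous $p:\R_+\to\R^n$, the defects in the adjoint equation and in the variational inequality are
\begin{align*}
r_p(t)&=\dot p(t)+A^T(t)p(t)-\omega(t)f_x[t],\\
g_p(t)&=\max_{u\in U}\big\langle B^T(t)p(t)-\omega(t)f_u[t],\,u-u_*(t)\big\rangle\ \ge0.
\end{align*}
Our rule reads as follows.
\begin{enumerate}
\item[(R)] For every $\varepsilon>0$ there is $C>0$ such that, for every $T>0$, some absolutely continuous $p(\cdot)$
with bounded support satisfies
\begin{equation}\label{R}
\int_0^T\frac{\|r_p(t)\|}{\nu(t)}\,dt\le\varepsilon,\qquad
\int_0^\infty g_p(t)\,dt\le\varepsilon,\qquad
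\int_T^\infty\frac{\|r_p(t)\|}{\nu(t)}\,dt\le C.
\end{equation}
\end{enumerate}
The third inequality is the transversality condition. It says that the adjoint can be brought to zero arbitrarily late
with a bounded total defect.

\begin{theorem}\label{ThmRule}
Let $(x_*,u_*)$ be admissible in (\ref{P1})--(\ref{P4}), and let {\rm(A$_0$)--(A$_2$)} hold.
\begin{enumerate}
\item[(a)] If {\rm(R)} holds, then $(x_*,u_*)$ is a weak local minimum.
\item[(b)] Conversely, a weak local minimum satisfies {\rm(R)} in each of the following cases:
\begin{enumerate}
\item[(i)] the constant (\ref{q}) satisfies $q\le1$;
\item[(ii)] $n=1$;
\item[(iii)] there are an admissible process $(\bar x,\bar u)$ and numbers $\varrho>0$, $\bar T\ge0$ such that $U$
contains the closed ball of radius $\varrho$ about $\bar u(t)$ for almost all $t\ge\bar T$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}\label{RemCut}
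The adjoint constructed in \cite[Section 3.2]{T} obeys a bound $\|p(t)\|\le K\nu(t)$. Any $p$ with this bound and with
$r_p=0$, $g_p=0$ yields (R). Indeed, let $\chi$ equal $1$ up to a time $T'\ge T$, fall linearly to $0$ on $[T',T'+1]$,
and vanish afterwards. Then
$$r_{\chi p}=\dot\chi\,p-(1-\chi)\,\omega f_x,\qquad g_{\chi p}\le(1-\chi)\,\omega L\diam U.$$
So $\chi p$ satisfies (\ref{R}) with $C=K+\int_0^\infty\omega L\,dt$ when $T'$ is large. \hfill$\square$
\end{remark}

\begin{example}
The regulator of \cite[Beispiel 5.1]{T} is
$$\int_0^\infty e^{-2t}\tfrac12(x^2+u^2)\,dt\to\inf,\qquad\dot x=2x+u,\quad x(0)=2.$$
Here (A$_2$) requires $a<1$, so that $q=2/a>2$. Theorem \ref{ThmRule} applies nevertheless, with $U$ a large interval.
The process $x_*(t)=2e^{(1-\sqrt2)t}$, $u_*=-(1+\sqrt2)x_*$ satisfies (R) by Remark \ref{RemCut}, with
$p(t)=e^{-2t}u_*(t)$. \hfill$\square$
\end{example}

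\begin{example}
Defects must be allowed in (R). In the problem
$$-\int_0^\infty e^{-at}u\,dt\to\inf,\qquad\dot x=2ax+u,\quad x(0)=0,\quad u\in[0,1],$$
which is of Halkin's type, only $u_*=0$ is admissible. So (R) holds by case (ii). But each solution $p(t)=p(0)e^{-2at}$ of
$r_p=0$ has $g_p(t)>0$ for all large $t$. \hfill$\square$
\end{example}

\subsection{The proof of sufficiency}\label{SecSuff}

For $v\in L_\infty(\R_+,\R^m)$ let $\xi_v$ solve $\dot\xi=A\xi+Bv$, $\xi(0)=0$. We put
$$\|v\|_X=\max\{\|v\|_{L_\infty},\|\xi_v\|_{\infty,\nu}\},\qquad\ell(v)=\limsup_{t\to\infty}\nu(t)\|\xi_v(t)\|.$$
The functions with $\|v\|_X<\infty$ form a Banach space $X$, and $\ell$ is a seminorm on it. The set
$$\mathscr V=\{v\in L_\infty(\R_+,\R^m)\mid u_*(t)+v(t)\in U\text{ a.e.}\}$$
is convex, contains $0$, and is compact and metrizable in the weak$^*$ topology. For $v\in X$ let
$$J'(v)=\int_0^\infty\omega(t)\big(\langle f_x[t],\xi_v(t)\rangle+\langle f_u[t],v(t)\rangle\big)\,dt.$$
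The process $(x_*,u_*)$ is a weak local minimum if and only if
\begin{equation}\label{M}
J'(v)\ge0\qquad\text{for all }v\in\mathscr V\text{ with }\ell(v)=0.
\end{equation}
In fact, for such $v$ the process $(x_*+\lambda\xi_v,u_*+\lambda v)$ is admissible for small $\lambda>0$. By (A$_2$) and
dominated convergence, its cost has the derivative $J'(v)$ at $\lambda=0$. Conversely, convexity gives
$J(x,u)-J(x_*,u_*)\ge J'(u-u_*)$ for every admissible process. In particular, weak local minima are global.

If $p$ is absolutely continuous with bounded support, integration by parts gives
\begin{equation}\label{parts}
\int_0^\infty\langle\dot p+A^Tp,\xi_v\rangle\,dt=-\int_0^\infty\langle B^Tp,v\rangle\,dt .
\end{equation}
Now let (R) hold and let $v\in\mathscr V\cap X$. From (\ref{parts}) and (\ref{R}) we obtain
\begin{align*}
J'(v)&=-\int_0^\infty\langle r_p,\xi_v\rangle\,dt-\int_0^\infty\langle B^Tp-\omega f_u,v\rangle\,dt\\
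&\ge-\varepsilon\|\xi_v\|_{\infty,\nu}-C\sup_{t\ge T}\nu(t)\|\xi_v(t)\|-\varepsilon .
\end{align*}
Since $C$ does not depend on $T$, it follows that
\begin{equation}\label{E}
J'(v)\ge-\varepsilon\big(1+\|\xi_v\|_{\infty,\nu}\big)-C\,\ell(v).
\end{equation}
For $\ell(v)=0$ we let $\varepsilon\to0$ and obtain (\ref{M}). This proves part (a). \hfill$\blacksquare$

\subsection{The proof of necessity}

We shall use the following continuity property. If $v_j\to v$ weak$^*$ in $\mathscr V$, then $\xi_{v_j}\to\xi_v$
pointwise. If moreover $\|\xi_{v_j}\|_{\infty,\nu}\le K$ for all $j$, then $\|\xi_v\|_{\infty,\nu}\le K$, and
$J'(v_j)\to J'(v)$ by (A$_2$) and dominated convergence.

\begin{lemma}\label{LemStable}
Let (\ref{M}) and one of {\rm(i)--(iii)} hold. Then for every $\varepsilon>0$ there is $\eta\in(0,1]$ such that
$J'(v)\ge-\varepsilon$ for all $v\in\mathscr V$ with $\|\xi_v\|_{\infty,\nu}\le1$ and $\ell(v)\le\eta$.
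\end{lemma}

\noindent{\bf Proof} Otherwise there are $v_j\in\mathscr V$ with $\|\xi_{v_j}\|_{\infty,\nu}\le1$, $\ell(v_j)\to0$ and
$J'(v_j)<-\varepsilon$. We may assume that $v_j\to\hat v$ weak$^*$. Then $\|\xi_{\hat v}\|_{\infty,\nu}\le1$ and
$J'(\hat v)\le-\varepsilon$.

\emph{Case (i).} For $t\ge T$, Lemma \ref{LemGrowth} and variation of constants give
$$\nu(t)\|\xi_{\hat v-v_j}(t)\|\le e\,\nu(T)\|\xi_{\hat v-v_j}(T)\|+e\,\|B\|_{L_\infty}\diam U\int_T^\infty\nu(s)\,ds.$$
So $\ell(\hat v)$ is at most $\ell(v_j)$ plus the right-hand side. Letting $j\to\infty$ and then $T\to\infty$, we find
$\ell(\hat v)=0$. This contradicts (\ref{M}).

In the other two cases we construct $v^0\in\mathscr V\cap X$ with $J'(v^0)<0$ and, for all large $T$, a function
$v^T\in\mathscr V$ such that
\begin{equation}\label{cont}
v^T=v^0\text{ on }[0,T],\qquad\ell(v^T)=0,\qquad\sup_T\|\xi_{v^T}\|_{\infty,\nu}<\infty.
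\end{equation}
Then $J'(v^T)\to J'(v^0)<0$ as $T\to\infty$, which again contradicts (\ref{M}).

\emph{Case (ii).} Put $v^0=\hat v/2$ and fix $T$. If $\xi_{v^0}(T)=0$, continue with $v^T=0$. Let $\xi_{v^0}(T)>0$; the
other sign is symmetric. After time $T$ we use a measurable minimizer of $B(t)v$ over $v\in U-u_*(t)$ until the
trajectory reaches $0$, if it ever does, and the value $0$ from then on. For large $j$ we have
$\xi_{v_j}(T)\ge\xi_{v^0}(T)$. Variation of constants then gives $0\le\xi_{v^T}\le\xi_{v_j}$ from time $T$ until $0$ is
reached. Hence $|\xi_{v^T}|\le|\xi_{v_j}|$ on $[T,\infty)$ for all large $j$, and (\ref{cont}) follows.

\emph{Case (iii).} The function $\bar v=\bar u-u_*\in\mathscr V$ has $\ell(\bar v)=0$. Choose $\lambda\in(0,1)$ so close
to $1$ that $v^0=\lambda\hat v+(1-\lambda)\bar v$ has $J'(v^0)<0$. Put $\theta=(1-\lambda)\varrho$. For $T>\bar T$,
Lemma \ref{LemGlue} provides $\tilde v$ with
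$$\tilde v=\hat v\text{ on }[0,T],\quad\ell(\tilde v)=0,\quad\|\xi_{\tilde v}\|_{\infty,\nu}\le1+\theta,\quad
\dist\big(u_*(t)+\tilde v(t),U\big)\le\theta\text{ a.e.}$$
Then $v^T=\lambda\tilde v+(1-\lambda)\bar v$ satisfies (\ref{cont}). For almost every $t>T$ we can write
$u_*(t)+\tilde v(t)=u'+u''$ with $u'\in U$ and $\|u''\|\le\theta$. Thus
$$u_*(t)+v^T(t)=\lambda u'+(1-\lambda)\Big(\bar u(t)+\frac{\lambda}{1-\lambda}u''\Big)\in U,$$
and so $v^T\in\mathscr V$. \hfill$\blacksquare$\\[2mm]
{\bf Proof of Theorem \ref{ThmRule}(b)} Given $\varepsilon$, take $\eta$ from Lemma \ref{LemStable} and put
$$C_0=\varepsilon/\eta,\qquad C=C_0+\int_0^\infty\omega L\,dt.$$
Fix $T>0$. Let $m_-(v)$ and $m_+(v)$ be the suprema of $\nu(t)\|\xi_v(t)\|$ over $[0,T]$ and over $[T,\infty)$. For
$v\in\mathscr V\cap X$, the lemma applies to $v/s$ with $s=1+m_-(v)+m_+(v)/\eta$. Therefore
\begin{equation}\label{pen}
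J'(v)+\varepsilon\,m_-(v)+C_0\,m_+(v)\ge-\varepsilon\qquad\text{for all }v\in\mathscr V\cap X.
\end{equation}
Let $\mathscr H$ be the convex set of integrable functions $h:\R_+\to\R^n$ with bounded support and
$$\int_0^T\frac{\|h-\omega f_x\|}{\nu}\,dt\le\varepsilon,\qquad\int_T^\infty\frac{\|h-\omega f_x\|}{\nu}\,dt\le C.$$
For $h\in\mathscr H$ let $p$ be the solution of $\dot p+A^Tp=h$ with bounded support. Then $r_p=h-\omega f_x$, so $p$
satisfies the first and third inequality in (\ref{R}). On $\mathscr V\times\mathscr H$ we define
$$\Lambda(v,h)=\int_0^\infty\big(\langle h,\xi_v\rangle+\omega\langle f_u,v\rangle\big)\,dt
=-\int_0^\infty\langle B^Tp-\omega f_u,v\rangle\,dt,$$
where the second equality is (\ref{parts}). This function is affine in each variable and weak$^*$ continuous in $v$. A
measurable choice of maximizers in the definition of $g_p$ shows that
$\min_{v\in\mathscr V}\Lambda(v,h)=-\int_0^\infty g_p\,dt$.

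The set $\mathscr H$ contains $h=\omega f_x\mathbf 1_{[0,T']}+r$ for each $T'\ge T$ and each integrable $r$ with bounded
support such that $\int_0^T\|r\|/\nu\,dt\le\varepsilon$ and $\int_T^\infty\|r\|/\nu\,dt\le C_0$. The supremum of
$\int_0^\infty\langle r,\xi_v\rangle\,dt$ over these $r$ is $\varepsilon m_-(v)+C_0m_+(v)$. For $v\in\mathscr V\setminus X$
this is $+\infty$. For $v\in\mathscr V\cap X$ we let $T'\to\infty$ and use (\ref{pen}). In both cases
$\sup_{h\in\mathscr H}\Lambda(v,h)\ge-\varepsilon$.

By the minimax theorem (Theorem \ref{ThmFan}), some $h\in\mathscr H$ has $\min_v\Lambda(v,h)\ge-2\varepsilon$. The
corresponding $p$ satisfies (\ref{R}) with $2\varepsilon$ in place of $\varepsilon$. Since $C$ is independent of $T$, the
rule (R) holds. \hfill$\blacksquare$

\section{The problem beyond the contraction condition}

We first say which optimality conditions will be excluded. The notions from descriptive set theory are recalled in
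Appendix \ref{AppTools}.

\begin{definition}\label{DefRule}
Let a Polish space $\mathscr D$ parametrize a class of problems, each with a given admissible process. A \emph{Borel
criterion} consists of a Polish space $\mathscr M$ of multipliers and a Borel set
$\mathscr B\subseteq\mathscr D\times\mathscr M$. It is \emph{exact} if, for every $d\in\mathscr D$, the given process is
a weak local minimum precisely when $(d,\mu)\in\mathscr B$ for some $\mu\in\mathscr M$.
\end{definition}

A multiplier may consist of countably many numbers, continuous or locally integrable functions, and Radon measures. The
set $\mathscr B$ may combine countably many differential equations, maximum conditions, integral inequalities and limit
relations at infinity. So the adjoint equation and the variational inequality, together with
$\|p(t)\|^2\nu^{-1}(t)\to0$, with $H\to0$ or with an integral formula for $p$, are Borel criteria. So is (R) for the
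problems below: it suffices to take $1/\varepsilon$ and $T$ in $\N$, and the integrals in (\ref{R}) are lower
semicontinuous in the data and in $\dot p\in L_1$.

Fix $a>0$ and $\vartheta\in(0,1]$, and put $M=(1+\vartheta)a$. We consider the problems
\begin{align}
&J=-\int_0^\infty e^{-t}b(t)u(t)\,dt\to\inf,\qquad u(t)\in[0,1],\qquad\lim_{t\to\infty}e^{-at}x(t)=0,\label{X1}\\
&\dot x_1=b(t)u,\qquad\dot x_2=\beta(t)x_1+\alpha(t)x_2,\qquad x(0)=(-1,0).\label{X2}
\end{align}
One may read $-x_1$ as the remaining stock of a resource and $x_2$ as an account subject to a No-Ponzi condition. Let
$\mathscr D$ be the set of all $(\alpha,\beta,b)\in C^\infty(\R_+,\R^3)$ with
$$\alpha^2+\beta^2\le M^2,\qquad0\le b\le1,\qquad\beta=0\text{ and }b=1\text{ on }[0,2].$$
It is Polish under locally uniform convergence of all derivatives. Each of these problems has $n=2$, $m=1$ and
$q\le1+\vartheta$. In each of them the process
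\begin{equation}\label{cand}
u_*=\mathbf 1_{[0,1]},\qquad x_*(t)=\big(\min\{t,1\}-1,\,0\big)
\end{equation}
is admissible, and (A$_0$)--(A$_2$) hold. Let $\Q_1=\Q\cap(1,2)$. The subsets of $\Q_1$ form the Cantor space
$2^{\Q_1}$.

\begin{theorem}\label{ThmExample}
Let $a>0$, $\vartheta\in(0,1]$, and let $\delta:\R_+\to[0,\frac14]$ be measurable with $\delta(t)\to0$ as $t\to\infty$.
There is a continuous map $E\mapsto(\alpha,\beta_E,b)$ from $2^{\Q_1}$ to $\mathscr D$, with $\alpha$ and $b$ independent
of $E$, such that the problems (\ref{X1})--(\ref{X2}) have the following properties.
\begin{enumerate}
\item[(a)] For every $E$, a control with $\int_0^\infty bu\,dt<\infty$ is admissible if and only if
$\int_0^\infty bu\,dt=1$. Among these controls $u_*$ is optimal.
\item[(b)] Some control $\bar u$ with $\delta(t)\le\bar u(t)\le1-\delta(t)$ for all $t$ is admissible for every $E$.
\item[(c)] The process (\ref{cand}) is a weak local minimum if and only if $E$ contains no strictly increasing infinite
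sequence.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{CorNoRule}
The set of data in $\mathscr D$ for which (\ref{cand}) is a weak local minimum is complete coanalytic. There is no exact
Borel criterion on $\mathscr D$, nor on the compact family of Theorem \ref{ThmExample}.
\end{corollary}

\noindent{\bf Proof} Give the controls the weak$^*$ topology. The pairs of data and admissible controls with cost below
$J(x_*,u_*)$ form a Borel set. Since weak local minima are global, its projection to $\mathscr D$ is the complement of the
set in question. That set is thus coanalytic. It is complete by Theorem \ref{ThmExample}(c) and Theorem \ref{ThmLS}. An
exact Borel criterion would represent the set $\mathscr W$ of Theorem \ref{ThmLS} as the projection of a Borel set, but
$\mathscr W$ is not analytic. \hfill$\blacksquare$\\[2mm]
So in Theorem \ref{ThmRule} one cannot replace $q\le1$ by $q\le1+\vartheta$, or $n=1$ by $n=2$, or the fixed margin
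$\varrho$ by a margin tending to zero. This remains true if all three weaker hypotheses are imposed together and (R) is
replaced by any other Borel criterion.

\begin{corollary}\label{CorBoundary}
Let $\tilde\nu(t)=e^{-\tilde at}$ with $\tilde a>0$, and let $q_0>0$. Consider the problem of \cite{T} without state
constraints, with trajectories in $W^1_2(\R_+,\R^2;\tilde\nu)$ and with uniform neighbourhoods, and add the boundary
condition $\lim_{t\to\infty}x(t)=0$. There is a compact family of such problems, with linear cost, linear dynamics,
smooth bounded coefficients, $U=[0,1]$ and contraction constant at most $q_0$, which has no exact Borel criterion.
\end{corollary}

\noindent{\bf Proof} Apply Theorem \ref{ThmExample} with $a=q_0\tilde a/3$, and write (\ref{X2}) as $\dot x=Ax+Bu$. The
substitution $\tilde x=e^{-at}x$ gives $\dot{\tilde x}=(A-aI)\tilde x+e^{-at}Bu$. It turns the condition at infinity into
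$\tilde x(t)\to0$ and the norm $\|\cdot\|_{\infty,\nu}$ into the uniform norm. Solutions tending to zero are bounded
together with their derivatives, so they lie in $W^1_2(\R_+,\R^2;\tilde\nu)$. Hence admissible processes and weak local
minima correspond. Finally, $\|A-aI\|\le3a$, so the contraction constant for $\tilde\nu$ is at most $q_0$.
\hfill$\blacksquare$

\subsection{The construction of the coefficients}

Appendix \ref{AppSeq} assigns to each $E\subseteq\Q_1$ numbers $c_k\ge1$, $k\ge0$. Each $c_k$ depends on only finitely
many coordinates of $E$, and $c_k=1$ for infinitely many $k$. We define $P_i,P_i'\in[0,2]$ by
$$(P_{2k},P'_{2k})=(2^{-k},0),\qquad(P_{2k+1},P'_{2k+1})=(2/c_k,1/c_k).$$
Fix a smooth function $\psi$ with compact support, $0\le\psi\le M/2$ and $\int\psi\,dt=1$.

On $[0,3]$ let $\alpha=\beta=0$ and $0\le b\le1$, with $b=1$ on $[0,2]$ and $b=0$ near $3$. Put $T_0=3$. We construct
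successive blocks $[T_i,T_{i+1}]$, each consisting of five consecutive phases. All coefficients are smooth and vanish
near the ends of each phase. A coefficient not mentioned in a phase is zero there. Integrals are taken over the phase.
\begin{enumerate}
\item $-M\le\alpha\le0$ and $\int\alpha\,dt=-aT_i-\ln2$.
\item $\beta$ is a translate of $P_i\psi$.
\item For even $i$ this phase is empty. For $i=2k+1$ we take $0\le b\le1$ with $\int b\,dt=2^{k+1}$, supported so late
that $\delta\le2^{-2k-4}$ on its support.
\item $\beta$ is a translate of $-P_i'\psi$.
\item $0\le\alpha\le M$, with $\alpha=M$ outside the first and the last unit interval of the phase, and
$\int\alpha\,dt=aT_{i+1}$.
\end{enumerate}
Phases 1--4 only have to be long enough. For phase 5, starting at a time $t'\ge3$, give $\alpha$ the integral $M/2$ on each
of the two unit intervals. The length $l$ of the phase must then satisfy $M(l-1)=a(t'+l)$. Since $a<M\le2a$, the solution
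is $l=(at'+M)/(M-a)\ge4$. This is the only place where $M>a$ is used.

The phases, $\alpha$ and $b$ do not depend on $E$. On a bounded interval, $\beta=\beta_E$ depends on finitely many
coordinates of $E$. The supports of $\alpha$ and $\beta$ are disjoint. So $E\mapsto(\alpha,\beta_E,b)$ is a continuous map
into $\mathscr D$.

\begin{lemma}\label{LemAdm}
Let $u$ be a control with values in $[0,1]$, and put $y_k=x_1(T_{2k})$. Then $u$ is admissible if and only if
\begin{equation}\label{adm}
\frac{y_k}{2^k}\to0\qquad\text{and}\qquad\frac{2y_k-y_{k+1}}{c_k}\to0.
\end{equation}
\end{lemma}

\noindent{\bf Proof} Since $|x_1(t)|\le1+t$, only the condition $\nu x_2\to0$ matters. Put $z_i=\nu(T_i)x_2(T_i)$ and
$$w_{2k}=2^{-k}y_k,\qquad w_{2k+1}=(2y_k-y_{k+1})/c_k.$$
After time $3$, the component $x_1$ changes only in phase 3 of the blocks $2k+1$, where it passes from $y_k$ to
$y_{k+1}$. In block $i$, the component $x_2$ therefore equals $z_i/2$ after phase 1 and $z_i/2+w_i$ after phase 4. Phase 5
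multiplies it by $e^{aT_{i+1}}$. Thus
\begin{equation}\label{rec}
z_0=0,\qquad z_{i+1}=\tfrac12z_i+w_i,
\end{equation}
and $z_i\to0$ if and only if $w_i\to0$. In phase 1 we have $\nu|x_2|\le|z_i|$. In phases 2--4 we have
$|x_2(t)|\le|z_i|+4(1+t)$. In phase 5,
$$\nu(t)|x_2(t)|=|z_{i+1}|\exp\int_t^{T_{i+1}}\big(a-\alpha(s)\big)\,ds\le e^{2a}|z_{i+1}|.$$
Altogether,
\begin{equation}\label{between}
\nu(t)|x_2(t)|\le|z_i|+e^{2a}|z_{i+1}|+4(1+t)e^{-at}\qquad\text{on }[T_i,T_{i+1}].
\end{equation}
So $\nu x_2\to0$ if and only if $z_i\to0$. \hfill$\blacksquare$

\subsection{The proof of Theorem \ref{ThmExample}}\label{SecProofEx}

For every control the sequence $(y_k)$ is nondecreasing, with limit $y_\infty=\int_0^\infty bu\,dt-1\le\infty$.

(a) If $y_\infty=0$, then (\ref{adm}) holds because $c_k\ge1$. If $y_\infty$ is finite and nonzero, the second quotient in
(\ref{adm}) tends to $y_\infty$ along the indices with $c_k=1$, so $u$ is not admissible. If $\int_0^\infty bu\,dt=1$,
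then
$$J(x,u)-J(x_*,u_*)=\int_0^\infty(e^{-1}-e^{-t})\,b(t)\big(u(t)-u_*(t)\big)\,dt\ge0,$$
since the integrand is nonnegative.

(b) By construction,
$$I=\int_2^\infty b\,\delta\,dt\le\frac14+\sum_{k\ge0}2^{k+1}2^{-2k-4}=\frac12.$$
Put $\bar u=(1-I)/2\in[\frac14,\frac12]$ on $[0,2]$ and $\bar u=\delta$ afterwards. Then $\int_0^\infty b\bar u\,dt=1$, and
(a) applies.

(c) Suppose that $E$ contains no strictly increasing infinite sequence. By Lemma \ref{LemAdm} and Lemma \ref{LemSeq}(a),
no admissible control has $y_\infty=\infty$. So $u_*$ is globally optimal by (a).

Suppose that $E$ contains such a sequence, and let $(\hat y_k)$ be given by Lemma \ref{LemSeq}(b). Define
$v=\hat y_0/2$ on $(1,2]$, $v=2^{-k-2}(\hat y_{k+1}-\hat y_k)$ on phase 3 of block $2k+1$, and $v=0$ elsewhere. Then
$0\le v\le1$. For $0<\lambda\le1$, the control $u_*+\lambda v$ has values in $[0,1]$ and gives $y_k=\lambda\hat y_k/2$. It
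is admissible by Lemma \ref{LemAdm}, and its cost is smaller than that of $u_*$. Its trajectory is $x_*+\lambda\xi_v$ with
$\|\xi_v\|_{\infty,\nu}<\infty$. Letting $\lambda\to0$ shows that (\ref{cand}) is not a weak local minimum.
\hfill$\blacksquare$

\section{Remarks}\label{SecRemarks}

All problems of Theorem \ref{ThmExample} share the adjoint $p=(-e^{-1},0)$, which satisfies $r_p=0$ and $g_p=0$. By part
(a), no variation of the control on a bounded interval improves on $u_*$. Whether $u_*$ is optimal is thus decided
entirely at infinity.

The sufficient conditions of Seierstad \& Syds\ae ter \cite{SS} require
$\liminf_{t\to\infty}\langle p(t),x(t)-x_*(t)\rangle\ge0$ for \emph{all admissible} trajectories. With the above $p$, this
says that no admissible control has $y_\infty>0$, which is the original question again. Conditions which quantify over all
admissible processes need not be Borel, and Corollary \ref{CorNoRule} does not exclude them. It shows that here such a
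quantifier cannot be eliminated. Nor does the corollary cover conditions stated with nets or with multipliers from
nonseparable spaces such as $L_\infty^*$.

\begin{example}
For $E=\{1+1/j\mid j\ge2\}$ the process (\ref{cand}) is optimal, but (R) fails. To see this, take $j$ elements of $E$ in
increasing order, run the construction of Lemma \ref{LemSeq}(b), and stay with the last element forever. Define $v_j$ from
the resulting sequence as in Section \ref{SecProofEx}. For the control $u_*+v_j$ we get $|w_i|\le1$ and
$\limsup_i|w_i|\le2^{1-j}$. By (\ref{rec}) and (\ref{between}), the norms $\|\xi_{v_j}\|_{\infty,\nu}$ are bounded and
$\ell(v_j)\to0$. But $J'(v_j)\le-(e^{-1}-e^{-2})/2$ for all $j$, which is incompatible with (\ref{E}) for small
$\varepsilon$. \hfill$\square$
\end{example}

If $[0,1]$ is enlarged to $[-\varrho,1]$ with any small $\varrho>0$, case (iii) applies and (R) is exact again. The example
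depends on the irreversibility $u\ge0$.

It also depends on the limit in (\ref{P4}). Suppose that in (\ref{X1}) we require $x\in W^1_2(\R_+,\R^2;\nu)$ instead. For
$i,j\in\N$, the pairs of data and controls with
$$\|x\|_{W^1_2(\nu)}\le j,\quad\|x-x_*\|_{\infty,\nu}\le\tfrac1i,\quad\|u-u_*\|_{L_\infty}\le\tfrac1i,\quad
J(x,u)\le J(x_*,u_*)-\tfrac1j$$
form a closed set, by lower semicontinuity of the norms. The controls are weak$^*$ compact, so the projection $F_{ij}$ of
this set to $\mathscr D$ is closed. Minimality fails precisely on the Borel set $\bigcap_i\bigcup_jF_{ij}$. The same
argument works for uniform neighbourhoods. Thus the two weighted spaces used in \cite{T} behave differently once $q>1$ is
allowed.

Finally, our coefficients depend on time in an essential way. We make no claim about autonomous or periodic systems
outside the cases of Theorem \ref{ThmRule}.

\appendix
\section{Tools from functional analysis and set theory}\label{AppTools}

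\begin{theorem}[Minimax theorem, Fan \cite{Fan}]\label{ThmFan}
Let $\mathscr V$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathscr H$ be a
nonempty convex set. If $\Lambda:\mathscr V\times\mathscr H\to\R$ is convex and lower semicontinuous in the first variable
and concave in the second, then $\min_v\sup_h\Lambda(v,h)=\sup_h\min_v\Lambda(v,h)$.
\end{theorem}

A \emph{Polish space} is a separable, completely metrizable space. A subset of a Polish space is \emph{analytic} if it is
the projection of a Borel set in the product with another Polish space. It is \emph{coanalytic} if its complement is
analytic. A coanalytic set is \emph{complete} if every coanalytic subset of a zero-dimensional Polish space is its
preimage under a continuous map.

\begin{theorem}[Lusin \& Sierpi\'nski, see {\cite[Section 27.C]{Kechris}}]\label{ThmLS}
The set $\mathscr W$ of all $E\in2^{\Q_1}$ which contain no strictly increasing infinite sequence is complete coanalytic.
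In particular, it is not analytic.
\end{theorem}

The theorem is usually stated for the well-ordered subsets of $\Q$. An order-reversing bijection from $\Q$ onto $\Q_1$
gives the above form.

\section{Linear differential equations}

\begin{lemma}\label{LemGrowth}
If $q\le1$, the transition matrix of $\dot x=A(t)x$ satisfies $\nu(t)\|\Phi(t,s)\|\le e\,\nu(s)$ for $t\ge s\ge0$.
\end{lemma}

\noindent{\bf Proof} The function $\kappa(t)=\int_0^te^{-a(t-s)}\|A(s)\|\,ds$ has values in $[0,1]$, and
$\|A\|=\dot\kappa+a\kappa$. Hence $\int_s^t\|A\|\,d\tau\le1+a(t-s)$, and Gronwall's inequality gives the claim.
\hfill$\blacksquare$\\[2mm]
The next lemma uses the notation of Section \ref{SecSuff}. It joins trajectories which almost satisfy (\ref{P4}) into one
which satisfies it exactly. It needs no controllability, only the finite dimension of the state.

\begin{lemma}\label{LemGlue}
Let $v_j\in\mathscr V$ satisfy $\|\xi_{v_j}\|_{\infty,\nu}\le1$, $\ell(v_j)\to0$ and $v_j\to\hat v$ weak$^*$. For all
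$T,\theta>0$ there is $\tilde v\in X$ with
$$\tilde v=\hat v\text{ on }[0,T],\quad\ell(\tilde v)=0,\quad\|\xi_{\tilde v}\|_{\infty,\nu}\le1+\theta,\quad
\dist\big(u_*(t)+\tilde v(t),U\big)\le\theta\text{ a.e.}$$
\end{lemma}

\noindent{\bf Proof} For $k\in\N$ the subspace $N_k=\{v\in X\mid\xi_v(T)=\xi_v(k)=0\}$ has codimension at most $2n$. Fix a
free ultrafilter $\mathscr F$ on $\N$ and put
$$d(v)=\lim_{k\to\mathscr F}\dist_X(v,N_k).$$
This is a seminorm with $d\le\|\cdot\|_X$. A subspace $Y\subseteq X$ of dimension $2n+1$ contains a unit vector
$e_k\in N_k$ for each $k$. The limit of the $e_k$ along $\mathscr F$ exists in $Y$, and it is a unit vector on which $d$
vanishes. Hence $X/\ker d$ has dimension at most $2n$.

The sequence $(v_j)$ is bounded in $X$, so it has a $d$-Cauchy subsequence. After relabelling,
$d(v_{j+1}-v_j)<\theta2^{-j}$ for $j\ge1$. For each $j$ there are then infinitely many $k$ with
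$\dist_X(v_{j+1}-v_j,N_k)<\theta2^{-j}$. Put $k_0=T$. We choose integers $k_j>k_{j-1}$ and elements $h_j\in X$ such that
$$\|h_j\|_X<\theta2^{-j},\qquad v_{j+1}-v_j-h_j\in N_{k_j},\qquad
\sup_{t\ge k_j}\nu(t)\|\xi_{v_{j+1}}(t)\|\le\ell(v_{j+1})+\frac1j.$$
Put $\tilde v_j=v_j+\sum_{i\ge j}h_i$. Then $\|\tilde v_j-v_j\|_X\le\theta2^{1-j}$ and
$\tilde v_{j+1}-\tilde v_j\in N_{k_j}$. So the trajectories of $\tilde v_j$ and $\tilde v_{j+1}$ meet at time $k_j$.
Moreover, all of them have the same value at time $T$, namely $\lim_j\xi_{v_j}(T)=\xi_{\hat v}(T)$.

Define $\tilde v=\hat v$ on $[0,T]$ and $\tilde v=\tilde v_j$ on $(k_{j-1},k_j]$. Then $\xi_{\tilde v}=\xi_{\tilde v_j}$ on
$[k_{j-1},k_j]$. This gives the bounds on $\xi_{\tilde v}$ and on the distance from $U$. For $j\ge2$ we have on this
interval
$$\nu(t)\|\xi_{\tilde v}(t)\|\le\ell(v_j)+\frac1{j-1}+\theta2^{1-j},$$
and so $\ell(\tilde v)=0$. \hfill$\blacksquare$

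\section{Monotone sequences}\label{AppSeq}

Fix a sequence $(\tau_k)_{k\ge0}$ in $\Q_1\cup\{1\}$ which takes each value of this set infinitely often. Given
$E\subseteq\Q_1$, put $\sigma_k=\tau_k$ if $\tau_k\in E$, and $\sigma_k=1$ otherwise. We define functions $s_k$ on $\R_+$
and numbers $c_k$ by
\begin{equation}\label{sk}
s_0(\zeta)=\zeta,\qquad c_k=s_k(\sigma_k),\qquad s_{k+1}(\zeta)=\max\{s_k(\zeta),\,2s_k(\zeta)-c_k\}.
\end{equation}
Thus $s_{k+1}$ arises from $s_k$ by doubling the slope to the right of $\sigma_k$. Each $s_k$ is an increasing, piecewise
affine bijection of $\R_+$ with break points in $E\cup\{1\}$. It is the identity on $[0,1]$. Its slopes lie between $1$
and $2^k$, and the slope on $[2,\infty)$ is $2^k$. Consequently
$$s_k(2)\le2^{k+1},\qquad s_k(3)\ge2^k,\qquad c_k\ge1,$$
and $c_k=1$ whenever $\tau_k=1$. The number $c_k$ depends only on $E\cap\{\tau_0,\dots,\tau_k\}$.

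\begin{lemma}\label{LemSeq}
\begin{enumerate}
\item[(a)] If $E$ contains no strictly increasing infinite sequence, then no nondecreasing, eventually positive sequence
$(y_k)$ satisfies (\ref{adm}).
\item[(b)] If $E$ contains such a sequence, then (\ref{adm}) holds for some nondecreasing sequence $(y_k)_{k\ge0}$ with
$1\le y_k\le2^{k+1}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof} (a) Suppose that $(y_k)$ is such a sequence, and consider only indices with $y_k>0$. The numbers
$$\mu_k=\sup_{i\ge k}\max\Big\{\frac{y_i}{2^i},\ \frac{2y_i-y_{i+1}}{c_i}\Big\}$$
are positive and nonincreasing, and they tend to zero. Define $\zeta_k>0$ by $y_k=\mu_ks_k(\zeta_k)$. From
$y_k\le2^k\mu_k$ we get $\zeta_k\le3$. Since $y_{k+1}\ge\max\{y_k,\,2y_k-\mu_kc_k\}$, the recursion (\ref{sk}) gives
\begin{equation}\label{step}
\mu_{k+1}\,s_{k+1}(\zeta_{k+1})\ge\mu_k\,s_{k+1}(\zeta_k).
\end{equation}
Hence $(\zeta_k)$ is nondecreasing, with a limit $\zeta_\infty\in(0,3]$.

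By the assumption on $E$, there is $\zeta'\in(0,\zeta_\infty)$ such that the open interval $(\zeta',\zeta_\infty)$ does
not meet $E\cup\{1\}$. Every $s_k$ is affine and positive on $[\zeta',\zeta_\infty]$. Therefore
$s_k(\zeta)/(\zeta-\zeta')$ is nonincreasing on $(\zeta',\zeta_\infty]$. For large $k$ we have $\zeta_k>\zeta'$, and
(\ref{step}) yields
$$\frac{\mu_k}{\mu_{k+1}}\le\frac{s_{k+1}(\zeta_{k+1})}{s_{k+1}(\zeta_k)}\le\frac{\zeta_{k+1}-\zeta'}{\zeta_k-\zeta'}.$$
So $\mu_k(\zeta_k-\zeta')$ is eventually positive and nondecreasing. This contradicts $\mu_k\to0$.

(b) Let $\zeta^1<\zeta^2<\dots$ belong to $E$. The quotient $s_{k+1}/s_k=\max\{1,\,2-c_k/s_k\}$ is nondecreasing in
$\zeta>0$. Hence the positive number $s_k(\zeta^{j+1})/s_k(\zeta^j)-1$ is nondecreasing in $k$. It doubles whenever
$\sigma_k=\zeta^j$, which happens infinitely often. We can therefore choose $0=k_0<k_1<\dots$ with
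$s_{k_j}(\zeta^{j+1})\ge2s_{k_j}(\zeta^j)$ for $j\ge1$. Put
$$\lambda_1=1,\qquad\lambda_{j+1}=\lambda_j\,\frac{s_{k_j}(\zeta^j)}{s_{k_j}(\zeta^{j+1})},\qquad
y_k=\lambda_j\,s_k(\zeta^j)\quad\text{for }k_{j-1}\le k\le k_j.$$
The two definitions of $y_{k_j}$ agree, $y_0=\zeta^1\ge1$, and $\lambda_j\le2^{1-j}$. For $k_{j-1}\le k<k_j$ the recursion
(\ref{sk}) gives
$$y_k\le y_{k+1},\qquad y_k\le\lambda_j2^{k+1},\qquad
0<2y_k-y_{k+1}=\lambda_j\min\{s_k(\zeta^j),c_k\}\le\lambda_jc_k.$$
This proves (\ref{adm}) and the bounds. \hfill$\blacksquare$

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}
\bibitem{AV} Aseev, S.\,M., Veliov, V.\,M.: Another view of the maximum principle for infinite-horizon optimal control
problems in economics. Russian Math. Surveys 74 (2019).
\bibitem{BS} Benveniste, L.\,M., Scheinkman, J.\,A.: Duality theory for dynamic optimization models of economics: the
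continuous time case. J. Econom. Theory 27 (1982).
\bibitem{Brodskii} Brodskii, Yu.\,I.: Necessary conditions for a weak extremum in optimal control problems on an infinite
time interval. Math. USSR Sbornik 34 (1978).
\bibitem{Fan} Fan, K.: Minimax theorems. Proc. Nat. Acad. Sci. USA 39 (1953).
\bibitem{Halkin} Halkin, H.: Necessary conditions for optimal control problems with infinite horizons. Econometrica 42
(1974).
\bibitem{Kechris} Kechris, A.\,S.: Classical Descriptive Set Theory. Springer, 1995.
\bibitem{KL} Kechris, A.\,S., Louveau, A.: Descriptive Set Theory and the Structure of Sets of Uniqueness. Cambridge
University Press, 1987.
\bibitem{Khlopin} Khlopin, D.\,V.: Necessary conditions in infinite-horizon control problem that need no asymptotic
assumptions. arXiv:1910.12092.
\bibitem{Ostrovskii} Ostrovskii, M.\,I.: Weak$^*$ closures and derived sets for convex sets in dual Banach spaces.
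arXiv:2112.04670.
\bibitem{Pickenhain} Pickenhain, S.: Infinite horizon optimal control problems in the light of convex analysis in Hilbert
spaces. Set-Valued Var. Anal. 23 (2015).
\bibitem{Ramsey} Ramsey, F.\,P.: A mathematical theory of saving. Economic Journal 38 (1928).
\bibitem{SS} Seierstad, A., Syds\ae ter, K.: Optimal Control Theory with Economic Applications. North-Holland, 1987.
\bibitem{T} Tauchnitz, N.: Schwache lokale Extrema in Steuerungsproblemen mit unendlichem Zeithorizont. arXiv:1510.04544,
version of July 2018.
\bibitem{T2} Tauchnitz, N.: Pontryagin's maximum principle for infinite horizon optimal control problems with bounded
processes and with state constraints. arXiv:2007.09692.
\bibitem{Thibault} Thibault, L.: Sequential convex subdifferential calculus and sequential Lagrange multipliers. SIAM J.
Control Optim. 35 (1997).
\bibitem{Weitzman} Weitzman, M.\,L.: Duality theory for infinite horizon convex models. Management Science 19 (1973).
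\end{thebibliography}

\end{document}
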